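# Synthetic data removes the PAC-learning gains of polynomial-time Turing machines over circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the minimum description length principle, polynomial-time Turing machines learn some functions from a constant number of examples, while Boolean circuits need a number that grows with the input size. This result of Pinon, Jungers and Delvenne suggests changing the model. We ask whether it is enough to change the data.

We construct, in polynomial time and without knowing the target or the distribution, one set of synthetic examples with the following property. Add it to any sample explained by a program of a given polynomial length, after padding the real inputs with a fixed string. Then every smallest consistent circuit computes the function of a consistent program whose length is within a factor $1+\gamma$ of the minimum. When the minimum is logarithmic, it is attained. The gain certified by Occam's razor therefore drops to $1+\gamma$, for any fixed $\gamma>0$. No complexity assumption is used. More generally, a preference order with $k$ levels can be imposed by $2^{O(k)}$ times polynomially many examples, and the exponential dependence on $k$ is necessary.

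## 1 Introduction

A learner that returns the smallest consistent circuit has no reason to prefer a regular circuit to an irregular one. Pinon et al. (2021) measured what this costs. Relative to a learner that returns the shortest consistent polynomial-time program, the loss in sample efficiency is at least nearly linear in the input size. Under a standard hardness assumption, its exponent grows without bound as the programs are given more time.

Real examples are scarce, but synthetic ones can be generated at will. We study whether a fixed stock of synthetic examples can give the circuit learner a preference for short programs, with no change to its model or its objective. The question touches two lines of research.

**Inductive bias from artificial examples.** Known invariances can be conveyed to a network through virtual examples (Abu-Mostafa, 1990; Niyogi et al., 1998). A teacher who knows the target can choose examples that identify it (Goldman and Kearns, 1995). Our examples are chosen before anything is known about the task.

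Closer in aim is pre-training on data drawn from a prior (Müller et al., 2022) or produced by random computations (Grau-Moya et al., 2024; Bloem, 2025). The principle there is to train a network to predict from a sample placed in its context. In our setting the real examples remain training data, and the circuit sees one input at a time. Abbe and Sandon (2020) make gradient descent emulate other learners by designing the architecture and the initial weights. We design only data.

**The structure of smallest circuits.** To control a learner that minimizes size, one must understand all optimal circuits for the data, and this has been achieved for few functions. Ilango (2020) uses a partial truth table to force a read-once formula whose shape encodes a choice. Carmosino et al. (2025) describe the optimal circuits for parity and for extensions of a function by read-once variables. A recent preprint (arXiv:2612.43017) uses fresh inputs to prescribe wires in a circuit. In the other direction, Back de Luca and Fountoulakis (2026) show that certification from examples is hard once slightly larger circuits are allowed.

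We need to force an arbitrary computation, on all inputs, with polynomially many examples. The conclusion must also hold for circuits with logarithmically many spare gates. Several ingredients of our construction are classical:

- control points and sensitized paths from hardware testing (Roth, 1966; Hayes and Friedman, 1974), which Angluin et al. (2009) also use for learning;
- pairs of examples that force one of two variables to be read, as in covering reductions (Haussler, 1988);
- the theorems of Markov (1958) and Fischer (1975) on negations.

**Objectives and formal choices.** We keep the circuits, the interpreters and the learning rule of Pinon et al. As in their work, minimization is exact and its computational cost is ignored. We allow one addition: the circuit may have extra inputs, which are constant on real examples and vary on synthetic ones. Only real examples count in the sample complexity. Synthetic examples are counted separately. All results hold for every way of breaking ties between smallest circuits.

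**Outline.** Section 2 recalls the framework. Section 3 defines primers, our name for the synthetic datasets. Section 4 states the constructions and the lower bounds on their size. The proofs are in the appendices.

## 2 Background

### 2.1 The learning problem

Let $\mathcal B=\{0,1\}$. A learning problem is a function $f:\mathcal B^n\to\mathcal B$ together with a distribution $\mathcal P$ on $\mathcal B^n$. The learner receives a sample $S$ of independent examples $(x,f(x))$ with $x\sim\mathcal P$, and returns a function $g$.

Fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$. The *sample complexity* of a learner on $(f,\mathcal P)$ is the least $m$ such that, for every sample size $m'\ge m$, we have $\Pr_{x\sim\mathcal P}[g(x)\ne f(x)]\le\epsilon$ with probability at least $1-\delta$.

### 2.2 Interpreters

An *interpreter* $\varphi$ maps a program $h\in\mathcal B^*$ and an input $x$ to a bit or to $\bot$. A program is *valid* for $n$ if it returns a bit on all of $\mathcal B^n$. We write $|f|_\varphi$ for the length of a shortest program for $f$, and $|S|_\varphi$ for the length of a shortest valid program consistent with $S$. We use four interpreters from Pinon et al.

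- $\mathcal U$ is a universal Turing machine.
- $\mathcal U^c$ is a universal Turing machine that rejects when its simulation exceeds $n^c$ steps.
- $\mathcal C$ evaluates circuits. A circuit is a directed acyclic graph with one sink. Its sources are variables, and its other nodes are binary AND, binary OR and NOT gates. Its size $|C|$ is its number of nodes, sources included.
- The ANN interpreter evaluates similar graphs whose gates are finite-precision operators of arity at most two.

For the last two, description length is strictly increasing in size, and we use nothing else about the encoding. A smallest circuit has at most one source per variable, so we only consider such circuits. A variable is *read* if it has a source.

**Definition 1.** An interpreter is *efficient* if:

1. $\varphi(h,x)$ is computable in time polynomial in $|h|+|x|$;
2. whether $\varphi(h,x)=\bot$ depends only on $h$ and $|x|$;
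3. a shortest valid program for $n$, when one exists, can be found in time polynomial in $n$.

Each $\mathcal U^c$ is efficient; for the third condition, its shortest valid programs have bounded length. So are the usual encodings of finite-precision convolutional, recurrent and graph networks that run for polynomially many steps and threshold their output.

### 2.3 The minimum description length principle

The learner $\mathit{MDL}^\varphi$ returns the function of a shortest valid program consistent with the sample. Its sample complexity is denoted by $m_\varphi^{\epsilon,\delta}(f,\mathcal P)$.

**Proposition 2** (Blumer et al., 1987). *There are constants $a_1,a_2>0$ with the following property. If, on every sample labelled by $f$, a learner returns a consistent function $g$ with $|g|_\varphi\le K$, then its sample complexity on $(f,\mathcal P)$ is at most*
$$\mathrm{Occ}(K)=\frac{a_1}{\epsilon}\Big(\log\frac1\delta+K+a_2\Big).$$

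**Definition 3** (Pinon et al., 2021). The gain of $\varphi$ over $\psi$ certified by Proposition 2 is
$$\tilde G^d_{\varphi\to\psi}(\epsilon,\delta,n)=\sup_{\mathcal P,\ |f|_\varphi\le n^d}\ \frac{m_\psi^{\epsilon,\delta}(f,\mathcal P)}{\mathrm{Occ}(|f|_\varphi)}.$$

Pinon et al. also define a gain $G$ with the true sample complexity of $\mathit{MDL}^\varphi$ in the denominator. All their lower bounds on $G$ are obtained through $\tilde G$, using targets with programs of constant length. For instance, parity gives $\tilde G^d_{\mathcal U^c\to\mathcal C}\in\Omega(n^{1-\gamma})$ for $c,d>1$ and every $\gamma>0$.

## 3 Primers

**Definition 4.** A *primer* for input size $n$ consists of a *padding* $\rho\in\mathcal B^p$ and a set $D$ of labelled points of $\mathcal B^{n+p}$. The points are distinct, and none of them ends in $\rho$.

Given a sample $S$, the primed learner $\mathit{MDL}^{\mathcal C|D}$ appends $\rho$ to each input of $S$. It takes a smallest circuit $C$ consistent with $D$ and the padded sample, and returns $x\mapsto C(x,\rho)$.

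This is the ordinary circuit learner on a larger dataset. The primer labels no real input, so it is compatible with every target. We define its sample complexity and the gain $\tilde G^d_{\varphi\to\mathcal C|D}$ as above.

We will control the output on each individual sample, which is stronger than a PAC bound.

**Definition 5.** A primer *imitates $\varphi$ on $S$ within a factor $\lambda$* if every possible output $g$ of the primed learner satisfies $|g|_\varphi\le\lambda|S|_\varphi$. The imitation is *exact* if $\lambda=1$.

Under exact imitation, the primed learner is $\mathit{MDL}^\varphi$ with some rule for ties. The next definition covers preferences that need not come from program length.

**Definition 6.** A *menu* is a circuit $\Gamma(x,\theta)$, with $x\in\mathcal B^n$, $\theta\in\mathcal B^r$ and $r\ge1$, together with an integer $0\le k\le r$. Its size is $s=|\Gamma|+n+r$. The *price* of a parameter $\theta$ is $\|\theta\|=\theta_1+\dots+\theta_k$. We call these $k$ bits *priced* and the others *free*.

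A primer *enforces* the menu if the following holds for every sample consistent with some $\Gamma(\cdot,\theta)$: each possible output equals $\Gamma(\cdot,\theta)$ for a consistent $\theta$ of least price.

A menu with $k=0$ is a hypothesis class, such as a fixed architecture with weights $\theta$. A menu with $k>0$ is a chain of $k+1$ nested classes.

## 4 Main results: comparison of Turing machines and primed circuits

### 4.1 A finite primer imitates any interpreter

We start with no limit on the number of synthetic examples.

**Theorem 7.** *For every interpreter $\varphi$ and every $n$, some primer imitates $\varphi$ exactly on all samples with $|S|_\varphi<\infty$. The same holds with ANNs in place of circuits, provided that their operators include $\max$ and $\times$ and can express NOT.*

The proof supplies each bit of a program through two large groups of inputs. The groups agree on synthetic examples and disagree on real ones. A smallest network cannot afford to read both, so by choosing which inputs to read, it chooses a program.

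This primer lists every $x\in\mathcal B^n$. We now ask for one that can be generated efficiently.

### 4.2 A polynomial-size primer removes the gains of polynomial-time Turing machines

**Theorem 8.** *Let $\varphi$ be an efficient interpreter, for instance $\mathcal U^c$. Let $d\in\mathbb N^+$ and $\gamma\in(0,1]$. One can compute, in time $(n+1)^{O(1/\gamma)}$, a primer $D$ for input size $n$ that imitates $\varphi$*

- *within a factor $1+\gamma$ on every sample with $|S|_\varphi\le n^d$;*
- *exactly on every sample with $|S|_\varphi\le\log_2 n$.*

*Consequently, for all $\epsilon$, $\delta$ and $n$,*
$$\tilde G^d_{\varphi\to\mathcal C|D}(\epsilon,\delta,n)\le 1+\gamma .$$

The constant in the exponent depends on $\varphi$ and $d$.

With this one primer, smallest circuits learn every language decided by a fixed $\mathcal U^c$ program from a number of real examples independent of $n$, under every distribution. On such targets, for large $n$, the two learners coincide up to the breaking of ties. This covers all the polynomial-time problems with which Pinon et al. separate the two models.

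Theorem 8 follows from a statement about circuits alone.

**Theorem 9.** *Given a menu of size $s$ with $k$ priced bits, one can compute a primer that enforces it in time $2^{O(k)}s^{O(1)}$. The constants are absolute.*

For $k=0$, this says that any fixed finite-precision architecture can be imposed by polynomially many examples. Every smallest circuit then computes, on real inputs, the function of a consistent network of that architecture.

The natural attempt at a proof is to supply examples of $\Gamma$ itself. However, nothing forces the smallest circuit for these examples to be right elsewhere. Moreover, $O(\log|D|)$ spare gates can suffice to treat a real example as an exception. We therefore need to know the optimal size up to an additive logarithm, which is far beyond what is known for a general $\Gamma$.

We avoid this by inserting a long chain of fresh variables on every wire. Any circuit that competes with the resulting one is almost a tree, and we show that it contains an intact piece of each chain. These pieces let the examples set and observe wires inside the unknown circuit. A count of connected components then shows that each observed wire depends on only $O(k)$ others. Dependencies on so few wires can be tested exhaustively.

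### 4.3 Limits on the accuracy of small primers

The exponent $O(1/\gamma)$ and the logarithmic range of exact imitation in Theorem 8 are both optimal up to constants for general efficient interpreters. Let $\varphi_0$ be the efficient interpreter whose valid programs are the strings $1^i$ with $1\le i\le n$, where $\varphi_0(1^i,x)=x_i$.

**Theorem 10.** *Consider samples that consist of one example.*

1. *Let $5\le K\le n/4$. A primer that imitates $\varphi_0$ exactly whenever $|S|_{\varphi_0}\le K$ has at least $2^{\lfloor (K-2)/3\rfloor}$ examples.*
2. *Fix $\gamma\in(0,1]$. For large $n$, a primer that imitates $\varphi_0$ within $1+\gamma$ whenever $|S|_{\varphi_0}\le n$ has $n^{\Omega(1/\gamma)}$ examples, with an absolute constant in the exponent.*

The first part also shows that the factor $2^{O(k)}$ in Theorem 9 is necessary.

### 4.4 Must the primer grow with the running time?

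In Theorem 8, the degree of the polynomial depends on the time exponent $c$. Whether this can be avoided is equivalent to a classical question in circuit complexity. Here the primers need not be efficiently computable.

**Theorem 11.** *Fix $\epsilon$, $\delta$ and $d$. The following are equivalent.*

1. *There is an integer $b$ such that, for every $c$, some primers with $O(n^b)$ examples satisfy $\tilde G^d_{\mathcal U^c\to\mathcal C|D}(\epsilon,\delta,n)\in O(1)$.*
2. *There is an integer $b'$ such that every language in $\mathbf P$ has circuits of size $O(n^{b'})$.*

For a primed learner, the circuit complexity of $\mathbf P$ thus governs the number of synthetic examples. The guarantee on the number of real examples does not depend on it.

## 5 Conclusion

The advantage that Occam's razor certifies for polynomial-time programs over circuits can be removed by a polynomial amount of data that says nothing about the task. The same holds for every efficient description language. In this sense the smallest-circuit rule is universal, with a dataset playing the role that a compiler plays in the invariance theorem of Kolmogorov complexity.

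Our primers rely on exact minimization and on polynomially many extra inputs. For programs longer than $\log_2 n$, Theorem 8 bounds $\tilde G$ and makes no claim about $G$.

Two questions remain open. The first is whether polynomial-size primers exist for ANNs. The proof of Theorem 9 uses that a wire carries one bit, and a constant-factor simulation between the two models does not preserve it. The second is whether random programs run on random inputs can replace our designed examples.

## References

- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- Y. S. Abu-Mostafa. Learning from hints in neural networks. *Journal of Complexity* 6, 1990.
- D. Angluin, J. Aspnes, J. Chen and Y. Wu. Learning a circuit by injecting values. *Journal of Computer and System Sciences* 75, 2009.
- A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and transformers under minimal overparametrization. arXiv:2605.22964, 2026.
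- P. Bloem. Universal pre-training by iterated random computation. arXiv:2506.20057, 2025.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.
- M. Carmosino, N. Dang and T. Jackman. Simple circuit extensions for XOR in PTIME. arXiv:2511.16903, 2025.
- M. J. Fischer. The complexity of negation-limited networks: a brief survey. *Lecture Notes in Computer Science* 33, 1975.
- S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences* 50, 1995.
- J. Grau-Moya et al. Learning universal predictors. *ICML*, 2024.
- D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* 36, 1988.
- J. P. Hayes and A. D. Friedman. Test point placement to simplify fault detection. *IEEE Transactions on Computers* C-23, 1974.
- R. Ilango. Constant depth formula and partial function versions of MCSP are hard. *FOCS*, 2020.
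- A. A. Markov. On the inversion complexity of a system of functions. *Journal of the ACM* 5, 1958.
- S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka and F. Hutter. Transformers can do Bayesian inference. *ICLR*, 2022.
- J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22, 1993.
- P. Niyogi, F. Girosi and T. Poggio. Incorporating prior information in machine learning by creating virtual examples. *Proceedings of the IEEE* 86, 1998.
- B. Pinon, R. Jungers and J.-C. Delvenne. PAC-learning gains of Turing machines over circuits and neural networks. arXiv:2103.12686, 2021.
- J. P. Roth. Diagnosis of automata failures: a calculus and a method. *IBM Journal of Research and Development* 10, 1966.
- Search-to-decision reductions for MCSP and beyond. Preprint, arXiv:2612.43017.

## A Main proofs

This appendix proves every theorem except Theorem 9, which is proved in Appendix B. The results we cite are stated in Appendix C.

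### A.1 Common constructions

**The menu of an interpreter.** Fix $\varphi$, $n$ and integers $0=K_0<K_1<\dots<K_k$. Let $h_0$ be a shortest valid program; if there is none, there is nothing to imitate.

The parameter $\theta$ has $k$ priced bits and $K_k+1$ free bits. The free bits spell a program $h$ in the form $h10\cdots0$. Set $\Gamma(x,\theta)=\varphi(h,x)$ if $h$ is valid and $|h|\le K_{\|\theta\|}$. In all other cases set $\Gamma(x,\theta)=\varphi(h_0,x)$.

If $|S|_\varphi\le K_\ell$, then some consistent parameter has price $\ell$, and $|h_0|\le K_\ell$. Under a primer that enforces this menu, every output $g$ therefore satisfies
$$|S|_\varphi\le K_\ell\quad\Longrightarrow\quad |g|_\varphi\le K_\ell. \tag{1}$$

**The extended function.** Given any menu, add variables $y_1,y_2,\dots$ so that the total number of inputs has the form $2^q-1$. Add at least two, and otherwise as few as possible. Define
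$$\Gamma'(x,y,\theta)=\begin{cases}\Gamma(x,\theta)&\text{if }(y_1,y_2)=(0,1),\\ 1\oplus\mathrm{parity}(x,y,\theta)&\text{otherwise.}\end{cases}$$
This function depends on all its inputs and has a circuit of size $O(s)$. We call $x$ and $y$ the *data variables*. The padding will always set $y=(0,1,0,\dots,0)$.

**Switches.** Every other variable has a *rest value*, which is its value in the padding. It is *active* when it takes the opposite value.

Each parameter bit $\theta_w$ is replaced by a *switch*. This is a pair of groups of variables $Z_w^0$ and $Z_w^1$, where the variables of $Z_w^b$ rest at $b$. The switch is *set to $b$* if exactly one of its variables is active and that variable lies in $Z_w^{1-b}$. Put
$$F_w^0=\bigvee Z_w^0,\qquad F_w^1=\bigwedge Z_w^1 .$$
When the switch is set to $b$, both formulas equal $b$. When all its variables are at rest, $F_w^0=0$ and $F_w^1=1$.

Every switch will be set in every synthetic example. In particular, no synthetic example ends in the padding.

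### A.2 Proof of Theorem 7

By (1), with $K_\ell=\ell$ and $k$ the largest finite value of $|f|_\varphi$, it suffices to enforce an arbitrary menu. The argument is the same for circuits and ANNs, since $\max$ and $\times$ act as OR and AND on bits.

Let $t$ be the size of a network for $\Gamma'$. Put $\Lambda=t+1$ and $M=(k+1)\Lambda$. Give every group $M$ variables, except that $|Z_w^1|=M+\Lambda$ when $w$ is priced. Let $D$ contain all points at which every switch is set, labelled by $\Gamma'$.

Substituting $F_w^{\theta_w}$ for each parameter input gives a network that is consistent with $D$ and computes $\Gamma(\cdot,\theta)$ on real inputs. Its size is at most
$$t+2(rM+\Lambda\|\theta\|). \tag{2}$$

Let $A$ be a smallest network consistent with $D$ and with a sample that the menu can fit. Take $z\in Z_w^0$ and $z'\in Z_w^1$. Since $\Gamma'$ depends on $\theta_w$, two examples of $D$ with different labels differ only in $z$ and $z'$. So $A$ reads $z$ or $z'$. As this holds for every such pair, $A$ reads at least one whole group of each switch.

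A connected graph with in-degrees at most two and $N$ sources has at least $2N-1$ nodes. If $A$ read both groups of some switch entirely, its size would be at least $2(r+1)M-1$. This exceeds (2) for every $\theta$. Hence $A$ reads exactly one whole group $Z_w^{\theta_w}$ of each switch, which defines a parameter $\theta$.

Starting from $(x,\rho)$, activate one unread variable in each $Z_w^{1-\theta_w}$. The output of $A$ does not change, and the new point is an example with label $\Gamma(x,\theta)$. So $A(\cdot,\rho)=\Gamma(\cdot,\theta)$.

Finally, $A$ has at least $2(rM+\Lambda\|\theta\|)-1$ nodes. This exceeds (2) for every cheaper parameter, so no cheaper parameter is consistent. ∎

### A.3 Proof of Theorem 8

After decreasing $\gamma$ by at most a factor two, we may assume it is rational. Use the menu of $\varphi$ with $K_0=0$ and
$$K_{\ell+1}=\begin{cases}K_\ell+1&\text{if }K_\ell<\log_2 n,\\ \lfloor(1+\gamma)(K_\ell+1)\rfloor&\text{otherwise.}\end{cases}$$
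Stop at the first $k$ with $K_k\ge n^d$, so that $K_k\le2n^d$. In the second case, $K_\ell+1$ grows by a factor at least $1+\gamma$. Hence $k=O(d\gamma^{-1}\log(n+1))$.

Since $\varphi$ is efficient, a circuit for the menu can be built in polynomial time. Theorem 9 then gives a primer within the stated time.

Let $|S|_\varphi\le n^d$, and let $\ell$ be least with $|S|_\varphi\le K_\ell$. Either $\ell=0$ or $K_{\ell-1}+1\le|S|_\varphi$. In both cases $K_\ell\le(1+\gamma)|S|_\varphi$, and $K_\ell=|S|_\varphi$ if $|S|_\varphi\le\log_2n$. Both imitation claims now follow from (1).

For a target with $|f|_\varphi\le n^d$, every sample satisfies $|S|_\varphi\le|f|_\varphi$. Proposition 2 gives
$$m^{\epsilon,\delta}_{\mathcal C|D}(f,\mathcal P)\le\mathrm{Occ}\big((1+\gamma)|f|_\varphi\big)\le(1+\gamma)\,\mathrm{Occ}(|f|_\varphi).$$
∎

### A.4 Proof of Theorem 10

Let $\lambda\in[1,2]$ and $k\ge5$. Let $1\le i_1<\dots<i_k\le n/4$ be integers with $i_{t+1}>\lambda i_t$. Suppose that $D$ imitates $\varphi_0$ within $\lambda$ on one-example samples with $|S|_{\varphi_0}\le i_k$. We show that $|D|\ge2^p$, where $p=\lfloor(k-2)/3\rfloor$.

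Suppose not. Then some pattern on the last $p$ coordinates of $x$ occurs in no example of $D$. Let $S_t$ consist of one example with label 1. Its input has this pattern, has ones at $i_t,\dots,i_k$, and has zeros elsewhere.

We have $|S_t|_{\varphi_0}=i_t$, and $1^{i_t}$ is the only consistent program of length at most $\lambda i_t$. So every smallest circuit for $D$ and $S_t$ computes $x_{i_t}$ on real inputs. Let $s_t$ be the size of these circuits.

A smallest circuit for $S_{t+1}$ is also consistent with $S_t$, but it computes $x_{i_{t+1}}$. Hence $s_{t+1}>s_t$, and so $s_k\ge s_1+k-1$.

On the other hand, take the OR of a smallest circuit for $S_1$ with the conjunction that recognizes the pattern. This adds at most $3p$ nodes, and the result is consistent with $D$ and $S_k$. So $s_k\le s_1+k-2$, a contradiction.

For the first part, take $\lambda=1$ and $i_t=t$ for $t\le K$. For the second, take $\lambda=1+\gamma$, $i_1=1$ and $i_{t+1}=\lfloor\lambda i_t\rfloor+1$. Then $i_t\le\lambda^t/\gamma$, so we may take $k=\lfloor\gamma^{-1}\ln(\gamma n/4)\rfloor$. ∎

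### A.5 Proof of Theorem 11

Assume the second statement. The menu of $\mathcal U^c$ in Section A.3, with $\gamma=1$, has $O(n^d)$ inputs and is computable in polynomial time. It therefore has circuits of size $O(n^{db'})$. It has $O(d\log n)$ priced bits, with an absolute constant. Theorem 9 gives primers of polynomial size whose degree does not depend on $c$, and for which $\tilde G\le2$.

Assume the first statement, and let $f_n$ be the restriction to length $n$ of a language in $\mathbf P$. For a suitable $c$ and all large $n$, we have $|f_n|_{\mathcal U^c}=O(1)$. The sample complexity of the primed learner on $(f_n,\mathcal P)$ is then bounded independently of $n$ and $\mathcal P$.

At this sample size, the learner's circuit has size $O(n^b)$ by Proposition 20. Fixing the padding costs $O(1)$ further nodes. So for every $\mathcal P$, some circuit of size $O(n^b)$ has error at most $\epsilon$ on $f_n$.

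By the minimax theorem, there is a distribution on such circuits that errs with probability at most $\epsilon<1/2$ at every input. By Hoeffding's inequality and a union bound, the majority of some $O(n)$ of them computes $f_n$ exactly. This circuit has size $O(n^{b+1})$. ∎

## B Enforcing a menu with few examples

We prove Theorem 9 in four steps.

1. We build the primer and, for each $\theta$, a consistent circuit of size $s_0+2\|\theta\|$ that computes $\Gamma(\cdot,\theta)$ on real inputs (Sections B.1 and B.2).
2. We show that every consistent circuit $C$ with $|C|\le s_0+2k$ contains a two-gate piece of each chain (Section B.3).
3. We cut $C$ at these pieces and obtain a parameter $\theta$ with $|C|\ge s_0+2\|\theta\|$ (Section B.4).
4. We show that $C(\cdot,\rho)=\Gamma(\cdot,\theta)$ (Section B.5).

One identity is used throughout. Suppose a circuit has $N$ sources and $\nu$ NOT gates, and let $\mu=\#\text{edges}-\#\text{nodes}+1$ be its cycle rank. Counting edges by their endpoints shows that there are $N-1+\mu$ binary gates. Thus
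$$|C|=2N-1+\mu+\nu. \tag{3}$$
Counting edges by their origins shows that at most $\mu$ nodes have fan-out two or more.

### B.1 The skeleton

Push the negations of a circuit for $\Gamma'$ down to its inputs, and compute the negated inputs by Proposition 18. The result has polynomial size and at most $q$ NOT gates. Insert an identity node after each source, so that each source has exactly one outgoing edge. Let $V_0$ be the set of non-source nodes, and let $v^*$ be the output node.

Put $\beta=4k+2$. Take a complete binary tree of OR gates of depth $\beta+1$. Replace each leaf with a fresh copy of the formula
$$v^*\vee\bigwedge_{v\in V_0}v ,$$
written with binary gates and fed by edges from $V_0$. Each copy has the value of $v^*$. Finally, join the root of the tree to an identity node $o$ by an edge $e_o$.

We call this graph, with nodes $V$ and edges $E$, the *skeleton*. It computes $\Gamma'$, has size $2^{O(k)}s^{O(1)}$, and has $\nu_0\le q$ NOT gates.

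A *route* is a directed path of edges that ends with $e_o$. It is *short* if no edge after the first enters a node of $V_0$. Every edge starts a short route. A short route is determined by its first two edges, so there are at most $|E|^2$ of them.

**Proposition 12.** *If a route starting with $e$ avoids a set $X$ of at most $\beta$ edges, then some short route starting with $e$ avoids $X$.*

*Proof.* If $e$ does not enter $V_0$, the route is already short. Otherwise it passes through $\beta+1$ gates of the OR tree. At each of them, consider the subformula on the other input, together with its edges from $V_0$ and its edge into the gate. These $\beta+1$ sets of edges are disjoint, so one of them misses $X$. Follow $e$, enter that subformula directly, climb to the gate, and continue along the original route. ∎

A *side edge* of a route is an edge outside the route that enters the same gate as an edge of the route. The *neutral* value of an edge entering a binary gate is 1 for AND and 0 for OR.

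Let $J$ be the set of all edges and sources of the skeleton. For $\alpha\in\mathcal B^J$ and a node $v$, define $v(\alpha)$ as follows. If $v$ is a source, it is $\alpha_v$. Otherwise it is the operation of $v$ applied to the coordinates of $\alpha$ on the edges entering $v$.

By Proposition 19, we can build a set $\mathcal A\subseteq\mathcal B^J$ in which every pattern on at most $\beta$ coordinates occurs. We add to $\mathcal A$ all vectors with at most two ones.

### B.2 The primer

**Variables.** Let $n'$ be the number of data variables, and put $M=k+1$. Every switch group has $M$ variables, except that $|Z_w^1|=M+1$ when $w$ is priced. Put
$$N_1=n'+r(2M+1)+2|E|,\qquad L=80N_1 .$$

Each edge $e$ receives *controls* $z_{e,1},\dots,z_{e,L}$. The *polarity* of $z_{e,i}$ is $i\bmod 2$. This is its value when active, and its rest value is the opposite. A value $b$ entering $e$ passes through the chain
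$$\big(\cdots\big(((b\vee z_{e,1})\wedge z_{e,2})\vee z_{e,3}\big)\cdots\big)\wedge z_{e,L}.$$
So $e$ delivers the polarity of its last active control, or $b$ if none is active.

When all switches are set, the *label* of a point is the output of the skeleton with these chains on its edges.

**The intended circuits.** For a parameter $\theta$, build $C_\theta$ from the skeleton in three steps:

1. put the chains on the edges;
2. replace each parameter source by a tree for $F_w^{\theta_w}$;
3. merge each identity node with its parent.

Then $C_\theta$ computes every label correctly, and $C_\theta(\cdot,\rho)=\Gamma(\cdot,\theta)$. The three steps preserve the cycle rank $\mu_0=|E|-|V|+1$. With $N_0=n'+rM+L|E|$, equation (3) gives
$$|C_\theta|=s_0+2\|\theta\|,\qquad\text{where } s_0=2N_0-1+\mu_0+\nu_0. \tag{4}$$

**Probes.** A *probe* is specified by a short route $\pi$, a vector $\alpha\in\mathcal A$, a position $1\le j<L$, and indices $1\le i_0\le M$ and $1\le i_1\le M+1$. It is the following point.

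- The data variables take their values from $\alpha$.
- Each switch $w$ is set to the value $b$ that $\alpha$ gives its source. This is done by activating variable number $i_{1-b}$ of $Z_w^{1-b}$, or the last variable if the group is too short.
- Each edge $e\notin\pi$ is forced to a value by activating one of $z_{e,j}$ and $z_{e,j+1}$. The value is the neutral one if $e$ is a side edge of $\pi$, and $\alpha_e$ otherwise.
- All other controls are at rest.

Suppose that $\pi$ starts with an edge $e$ leaving $v$. The edges entering $v$ are neither on $\pi$ nor side edges of $\pi$. The definition therefore gives the following property.

> **(P)** The value entering $e$ is $v(\alpha)$. The label is the value delivered by $e$, negated once for each NOT gate that $\pi$ enters. Both facts remain true if we also activate controls of $e$, or controls of edges outside $\pi$ at positions below $j$.

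**The examples.** The set $D$ contains the following points, with their labels.

1. Every probe, and every point obtained from a probe by activating one or two more controls.
2. A sequence of $2^q$ points with all controls at rest. Along it, the inputs of $\Gamma'$ go from all zeros to all ones, one at a time, starting with $y_1$. Switches are set using the first variable of a group.

The set $D$ can be listed in time $2^{O(k)}s^{O(1)}$.

For the rest of this appendix, let $C$ be a circuit consistent with $D$, with $|C|\le s_0+2k$. Let $N$, $\mu$ and $\nu$ be its parameters in (3).

The sequence in item 2 increases coordinatewise, because moving a switch from 0 to 1 raises two variables and lowers none. It never has $(y_1,y_2)=(0,1)$. Its labels are therefore $1,0,1,0,\dots$, and they drop $2^{q-1}$ times. Proposition 17 gives
$$\nu\ge q\ge\nu_0. \tag{5}$$

### B.3 Every small circuit contains a piece of each chain

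A gate *matches* a control if it is an OR and the polarity is 1, or it is an AND and the polarity is 0.

**Proposition 13.** *There is a position $j<L$ such that, for every edge $e$, the circuit $C$ has gates*
$$\tau_e=t_e\circ z_{e,j},\qquad \eta_e=\tau_e\circ' z_{e,j+1},$$
*where $t_e$ is a node of $C$. Each gate matches its control. The nodes $z_{e,j}$, $z_{e,j+1}$, $\tau_e$ and $\eta_e$ have fan-out one, and the $2|E|$ gates are distinct.*

*Proof.* Call a control *inner* if its position is at most $L-2$. There are $I=(L-2)|E|$ inner controls and at most $N_1$ other variables.

For each edge $e$ and bit $b$, fix a probe $\zeta(e,b)$ with position $L-1$, whose route starts with $e$, and in which the value entering $e$ is $b$. A vector $\alpha$ with at most two ones suffices. All inner controls are at rest in these probes.

If $z$ is any control of $e$, with polarity $b$, then by (P)
$$\text{activating $z$ at $\zeta(e,1-b)$ changes the label.} \tag{6}$$
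So $C$ reads every control, and $I\le N\le I+N_1$. We have $N_0-I\le N_1$ and $\mu_0+\nu_0+2k\le|E|+2k\le N_1$. Hence (3) gives
$$\mu+\nu\le2(N_0-I)+\mu_0+\nu_0+2k\le3N_1. \tag{7}$$

Call an inner control $z$ *plain* if it has fan-out one and feeds a binary gate $g(z)$ of fan-out one. Call $g(z)$ a *link*. At most $\mu+1$ nodes have fan-out different from one, and each prevents at most two controls from being plain. Each NOT gate prevents at most one. So at most $2(\mu+1)+\nu\le7N_1$ inner controls are not plain.

*Step 1: matching.* Let $z$ be plain. Suppose that the other parent of $g(z)$ is a plain control $z'$, or the link of a plain control $z'$. Then $g(z)$ matches $z$. Otherwise, the rest value of $z$ would fix $g(z)$ and make $z'$ irrelevant, contrary to (6) for $z'$.

*Step 2: twins.* Let $W$ be a set of inner controls, and let $z\ne z'$ be members of $W$ with the same polarity $b$. Call them *twins in $W$* if, for all values of the variables outside $W$, the output of $C$ is the same whether $z$ or $z'$ is the only active member of $W$.

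We claim that twins lie on the same edge, and that $W$ contains every control of polarity $1-b$ between them.

Suppose first that their edges differ. Since the skeleton is acyclic, we may name them so that no route starting with the edge $e$ of $z$ contains the edge of $z'$. At $\zeta(e,1-b)$, activating $z$ changes the label and activating $z'$ does not. This is a contradiction.

Now suppose that $z,z'',z'$ occur in this order on one edge $e$, where $z''\notin W$ has polarity $1-b$. At $\zeta(e,0)$, activating $z$ and $z''$ makes $e$ deliver $1-b$. Activating $z'$ and $z''$ makes it deliver $b$. The labels differ, which is again a contradiction.

*Step 3: links form paths.* Suppose two plain controls fed the same gate. By Step 1 they would have the same polarity, so they would be twins in the set formed by the two of them. Step 2 excludes this, since polarities alternate along an edge.

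So each link has exactly one plain parent, at most one parent that is a link, and one child. The links therefore form disjoint maximal directed paths, which we call *runs*.

*Step 4: runs follow the chains.* Let $g(z^0),g(z^1),g(z^2),g(z^3)$ be consecutive links in a run, and put $W=\{z^1,z^2,z^3\}$. By Step 1, the last three links match their controls. The variables of $W$ influence the output only through $g(z^3)$. If some of them are active, $g(z^3)$ equals the polarity of the last active one in the run.

Two members of $W$ have the same polarity, so they are twins in $W$. By Step 2, $W=\{z_{e,i},z_{e,i+1},z_{e,i+2}\}$ for some $e$ and $i$.

Take two members of $W$ of opposite polarity, and start from $\zeta(e,0)$. Activating one or the other gives different labels. Activating both gives the same label as activating only the later one on the edge. It gives the same output of $C$ as activating only the later one in the run. So the two orders agree, and
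$$(z^1,z^2,z^3)=(z_{e,i},z_{e,i+1},z_{e,i+2}).$$

*Step 5: counting.* By (3) and (7), $C$ has at most $I+4N_1$ gates. At least $I-7N_1$ of them are links, so at most $11N_1$ are not. Every run ends with an edge into a gate that is not a link. Hence there are at most $22N_1$ runs.

In each run, all but at most three controls play the role of $z^1$ in Step 4. So at most $7N_1+66N_1<L-2$ inner controls never play this role. Some position $j\le L-2$ contains none of them, on any edge. For this $j$, take $\tau_e=g(z_{e,j})$ and $\eta_e=g(z_{e,j+1})$. ∎

Fix this position $j$. From now on, all probes use it.

We call $\tau_e$, $\eta_e$ and their two controls the *valve* of $e$, with *tail* $\tau_e$ and *head* $\eta_e$. A valve influences the rest of $C$ only through its head. The head equals $t_e$ when both controls are at rest. When exactly one is active, the head equals its polarity.

### B.4 Cutting the circuit at the valves

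Let $R$ be the graph obtained from $C$ by deleting the $|E|$ edges $\tau_e\to\eta_e$. Its components are those of the underlying undirected graph.

**Proposition 14.** *Let $e$ be an edge of the skeleton that leaves a node $v$.*

1. *At every probe with vector $\alpha$ whose route starts with $e$, we have $t_e=v(\alpha)$.*
2. *If $e'$ enters $v$, then $R$ has a directed path from $\eta_{e'}$ to $\tau_e$.*
3. *If $v$ is a data source, then $R$ has a directed path from its variable to $\tau_e$. If $v$ is the source of switch $w$, then for some $b$, $R$ has directed paths from all variables of $Z_w^b$ to $\tau_e$.*

*Moreover, $R$ has a directed path from $\eta_{e_o}$ to the sink of $C$.*

*Proof.* For item 1, let $b$ be the value of $t_e$ at the probe, and activate the valve control of $e$ with polarity $b$. The head keeps the value $b$, so the output of $C$ does not change. Both points are in $D$, so their labels agree. By (P), $b=v(\alpha)$.

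For item 2, use induction on $e$, going backwards from $e_o$. Fix a short route $\pi$ starting with $e$. By the induction hypothesis, the heads of all edges of $\pi$ are proper descendants of $t_e$ in $C$.

Choose two vectors, each with at most two ones, that differ only at $e'$ and give different values to $v$. The two resulting probes along $\pi$, with the same indices, differ only in the valve controls of $e'$. By item 1, they give different values to $t_e$. Tracing back from $t_e$ yields a directed path from one of these controls to $t_e$ on which every node changes value.

This path passes through $\eta_{e'}$, and it meets no other head. Indeed, the other heads outside $\pi$ are forced to the same value at both probes, and the heads on $\pi$ are descendants of $t_e$. Every deleted edge ends at a head. So the part of the path from $\eta_{e'}$ onward lies in $R$, and it extends to $\tau_e$.

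For item 3, apply the same argument to two vectors that differ only at the source $v$. For a data source, the probes differ only in its variable. For a switch, they differ in one variable of each group, and the indices $i_0,i_1$ let us choose any such pair. One variable of every pair therefore reaches $\tau_e$ in $R$. It follows that one whole group does.

For the last claim, take a probe with route $(e_o)$, and activate the valve control of $e_o$ that changes the label. All other heads are forced. Tracing the change back from the sink gives the required path. ∎

For each skeleton node $v$, the heads of its incoming edges and the tails of its outgoing edges thus lie in a single component of $R$. Call it $R(v)$. Since $C$ is connected, every component of $R$ contains a head or a tail, and so equals some $R(v)$. Hence $R$ has $|V|-\chi$ components for some $\chi\ge0$.

For each switch $w$, let $\theta_w$ be a bit $b$ given by item 3. This defines a parameter $\theta$. Call a variable of $Z_w^{1-\theta_w}$ a *stray* if $C$ reads it. Let $\sigma$ be the total number of strays.

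**Proposition 15.** *We have $|C|\ge s_0+2\|\theta\|+2\sigma+\chi$. In particular, $\sigma\le k$ and $\chi\le2k$.*

*Proof.* The circuit reads all controls, all data variables, the groups $Z_w^{\theta_w}$ and the strays. So $N=N_0+\|\theta\|+\sigma$.

The graph $R$ has $|C|$ nodes and $|V|-\chi$ components, so it has at least $|C|-|V|+\chi$ edges. The circuit has $|E|$ more, which gives $\mu\ge\mu_0+\chi$. The claim now follows from (3), (4) and (5). ∎

### B.5 The circuit computes a function of the menu

**Proposition 16.** *For every $x\in\mathcal B^n$, we have $C(x,\rho)=\Gamma(x,\theta)$.*

*Proof.* Put $\xi=(x,\rho)$. We record the computation of $C$ at $\xi$ in a vector $\omega\in\mathcal B^J$:

- on a data source, $\omega$ is the value of its variable at $\xi$;
- on the source of switch $w$, it is $\theta_w$;
- on an edge $e$, it is the common value of $t_e$ and $\eta_e$ at $\xi$.

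Fix a topological order of $C$, and write $e'\prec e$ if $\eta_{e'}$ comes before $\eta_e$. By Proposition 14, the edges of any route increase in this order.

*Step 1: reproducing one component.* For a skeleton node $v$, consider the nodes $v'$ with $R(v')=R(v)$. There are at most $\chi+1\le2k+1$ of them. Let $Q(v)\subseteq J$ consist of the sources among them and the edges entering them. Then $|Q(v)|\le\beta$, and the heads in $R(v)$ are exactly those of the edges in $Q(v)$.

Choose $\alpha\in\mathcal A$ that agrees with $\omega$ on $Q(v)$. Since $\sigma<M$, we can choose $i_0=i_1\le M$ different from the index of every stray within its group. Call a probe with these parameters *adapted to $v$*.

At such a probe, every source of $C$ in $R(v)$, other than a valve control, has the same value as at $\xi$. There are four cases.

- A control outside the valves is at rest.
- A stray is at rest, by the choice of indices.
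- A data variable in $R(v)$ has its skeleton source in $Q(v)$, by Proposition 14. There $\alpha$ agrees with $\omega$.
- For a variable of $Z_w^{\theta_w}$ in $R(v)$, the source of $w$ likewise lies in $Q(v)$. The switch is then set to $\theta_w$, which leaves this group at rest.

Let $e$ leave $v$. Exploring $C$ backwards from $t_e$, and stopping at heads, stays inside $R(v)$ and meets no tail or valve control. We conclude the following.

> **(R)** At a probe adapted to $v$, suppose that every edge $e'\in Q(v)$ with $e'\prec e$ is forced to $\omega_{e'}$. Then $t_e=\omega_e$.

*Step 2: the output.* Take a probe adapted to $o$ with route $(e_o)$. This route has no side edge. Activate the valve control of $e_o$ with polarity $\omega_{e_o}$.

The resulting point is in $D$ and has label $\omega_{e_o}$. At this point, all heads in $R(o)$, and all its sources outside the valves, have the same values as at $\xi$. The sink of $C$ lies in $R(o)$ and is determined by these values. Hence $C(\xi)=\omega_{e_o}$.

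*Step 3: locating an error.* Call an edge $e$ *wrong* if $\omega_e$ differs from the value of $e$ when the skeleton is evaluated on the source values of $\omega$. Call $e$ *faulty* if $\omega_e\ne v(\omega)$, where $v$ is its origin. A wrong edge that is not faulty leaves a node that has a wrong incoming edge.

Suppose that $C(\xi)\ne\Gamma(x,\theta)$. By Step 2, $e_o$ is wrong. Start at $e_o$. While the current edge is not faulty, move to the $\prec$-first wrong edge entering its origin.

This walk stops at a faulty edge $e$, leaving some node $v$. Reversed, the walk is a route $\pi_0$ starting with $e$. All edges of $\pi_0$ are wrong, and only $e$ is faulty.

*Step 4: exposing the error.* Call an edge *blocked* if it enters a binary gate whose other incoming edge $e'$ satisfies
$$e'\in Q(v),\qquad e'\prec e,\qquad \omega_{e'}\text{ is not neutral}.$$
At most $\beta$ edges are blocked.

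No edge $e''$ of $\pi_0$ is blocked. Otherwise its partner $e'$ satisfies $e'\prec e\preceq e''$. The walk chose $e''$ as the first wrong edge entering their gate, so $e'$ is not wrong. The non-neutral value of $e'$ then fixes the gate to the same value under $\omega$ as in the true evaluation. The next edge of $\pi_0$ is not faulty, so it is not wrong. This contradicts Step 3.

By Proposition 12, some short route $\pi$ starting with $e$ contains no blocked edge. Take the probe along $\pi$ that is adapted to $v$.

Let $e'\in Q(v)$ be an edge with $e'\prec e$. It is not on $\pi$. If it is a side edge of $\pi$, then $\omega_{e'}$ is neutral, because its partner is not blocked. If it is not a side edge, it is forced to $\alpha_{e'}=\omega_{e'}$. In both cases it is forced to $\omega_{e'}$.

By (R), $t_e=\omega_e$ at this probe. By Proposition 14, $t_e=v(\alpha)$. The coordinates that determine $v(\alpha)$ lie in $Q(v)$, so $v(\alpha)=v(\omega)$. Thus $e$ is not faulty, a contradiction. ∎

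*Proof of Theorem 9.* Let $\theta^*$ be a parameter of least price that is consistent with the sample. The circuit $C_{\theta^*}$ is consistent with $D$ and the padded sample. By (4), every smallest consistent circuit $C$ satisfies
$$|C|\le s_0+2\|\theta^*\|\le s_0+2k .$$
Propositions 15 and 16 give a parameter $\theta$ with $C(\cdot,\rho)=\Gamma(\cdot,\theta)$ and $\|\theta\|\le\|\theta^*\|$. This parameter is consistent with the sample and has least price. ∎

## C Technical propositions

**Proposition 17** (Markov, 1958). *Along any coordinatewise increasing sequence of inputs, the output of a circuit with $\nu$ NOT gates drops from 1 to 0 at most $2^\nu-1$ times.*

**Proposition 18** (Fischer, 1975). *One can build, in time $2^{O(q)}$, a multi-output circuit with $q$ NOT gates that computes the negations of all its $2^q-1$ inputs.*

**Proposition 19** (Naor and Naor, 1993). *Given a finite set $J$ and an integer $\beta$, one can list, in time $2^{O(\beta)}|J|^{O(1)}$, a subset of $\mathcal B^J$ that contains an extension of every assignment to at most $\beta$ coordinates.*

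**Proposition 20** (Pinon et al., 2021). *Any $m\ge1$ examples of a Boolean function are consistent with a circuit of size $O(m)$. The constant does not depend on the number of variables.*
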